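# A Short Proof of the Pattern Backtracking Bound for the Workflow Satisfiability Problem with User-Independent Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In the workflow satisfiability problem (WSP), $k$ steps must be distributed among $n$ users in accordance with authorisations and constraints. Karapetyan, Parkes, Gutin and Gagarin (JAIR 2019) solved the WSP with user-independent constraints in time $O(\mathcal B_k(k^2+kn))$ and working space $O(k^2)$, where $\mathcal B_k$ is the $k$th Bell number. They assume that an authorisation test takes constant time and that the constraints at a search node can be checked in $O(k^2)$ time. Their proof maintains a truncated bipartite graph and applies Berge's theorem on augmenting paths.

We prove the same result, under the same assumptions, with no auxiliary graph and no theorem about matchings. These are replaced by a four-line recursion, justified by one induction and the pigeonhole principle. The working space, apart from that of the constraint check, drops to $O(k)$ words.

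## 1. Introduction

Access control rules often say who may do a task, and also which tasks may or may not go to the same person. Deciding whether all the rules can be met at once is the *Workflow Satisfiability Problem* (WSP). It is NP-hard, and Wang and Li (2010) proposed treating the number $k$ of tasks, or *steps*, as a parameter. Cohen et al. (2014) proved that the WSP is fixed-parameter tractable (FPT) when the constraints are *user-independent* (UI), i.e. unaffected by renaming the $n$ users. Their algorithm needs space exponential in $k$.

Polynomial space was achieved by Pattern Backtracking (PBT), introduced by Karapetyan, Gagarin and Gutin (2015) and refined by Karapetyan, Parkes, Gutin and Gagarin (2019). PBT searches through the partitions of the steps, called *patterns*, and uses bipartite matching to find users for the blocks of a partition. The main complexity result of the latter paper (its Section 4.5) is the following theorem, with $\tau=O(k^2)$ and with $O(k^2)$ space in place of $O(k)$.

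**Theorem 1.1.** *Consider the WSP with arbitrary authorisations and UI constraints. Suppose that an authorisation test takes constant time and a constraint check (Section 2.2) takes time at most $\tau$. Then a deterministic algorithm finds a valid complete plan, or reports that there is none, in time*
$$O\big(\mathcal B_k\,(k^2+kn+\tau)\big),$$
*where $\mathcal B_k$ is the number of partitions of a $k$-element set. It uses $O(k)$ words of memory besides the input and the workspace of the constraint check.*

Since $\mathcal B_k\le k^k$, polynomial $\tau$ gives polynomial space and time $O^*(2^{k\log_2k})$, where $O^*$ omits polynomial factors. The base 2 cannot be lowered unless the Strong Exponential Time Hypothesis fails (Gutin & Wahlström, 2016).

This paper makes two contributions:

1. A short, self-contained proof of Theorem 1.1. The search tree is that of PBT. What we simplify is the assignment of users, where most of the original analysis lies.
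2. A separate proof, a few lines long, of the weaker $O^*(2^{k\log_2k})$ form of the theorem. It assigns users by a single greedy scan.

The idea behind the first proof is as follows. Suppose that some blocks have distinct users and we need to accommodate one more block. If an old block could also be performed by an idle user, then it has two candidates. We set it aside and solve the smaller problem. By induction, the solution employs only one additional user, so one of the two candidates is still available afterwards.

### 1.1 Structure of the Paper

Section 2 fixes the terminology and the cost model. Section 3 shows how to add a block to a pattern. Section 4 completes the proof of Theorem 1.1 and then gives the greedy argument. Section 5 compares our proof with earlier ones, and Section 6 concludes.

## 2. Background

We follow the terminology of Karapetyan et al. (2019).

### 2.1 The WSP

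An instance consists of steps $S=\{s_1,\dots,s_k\}$, users $U=\{u_1,\dots,u_n\}$, an *authorisation list* $A(u)\subseteq S$ for each user $u$, and a set of constraints. A *constraint* $c$ has a non-empty *scope* $T_c\subseteq S$ and a set $\Theta_c$ of permitted functions $T_c\to U$. It is *UI* if $\phi\circ\theta\in\Theta_c$ for all $\theta\in\Theta_c$ and all permutations $\phi$ of $U$. All constraints below are UI.

A *plan* on $T\subseteq S$ is a function $\pi:T\to U$. It is

- *authorised* if $s\in A(\pi(s))$ for all $s\in T$;
- *eligible* if $\pi|_{T_c}\in\Theta_c$ whenever $T_c\subseteq T$;
- *valid* if it is authorised and eligible;
- *complete* if $T=S$.

The task is to find a valid complete plan. Restricting a plan to fewer steps preserves both authorisation and eligibility.

### 2.2 The Cost Model

A word of memory holds the index of a step or a user, and the input is read-only. An *authorisation test* decides whether $s\in A(u)$. A *constraint check* of a plan on $T$ at a step $s\in T$ decides whether the plan satisfies all constraints $c$ with $s\in T_c\subseteq T$. This is the test needed at a search node when $s$ has just been added.

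## 3. Patterns

In this section we recall why patterns settle eligibility, and then deal with authorisation.

### 3.1 Patterns and Eligibility

A *pattern* on $T$ is a partition of $T$ into non-empty *blocks*. The pattern $\mathcal P(\pi)$ of a plan $\pi$ consists of the non-empty sets $\pi^{-1}(u)$, and $\pi(D)$ denotes the user of a block $D$. A pattern is *authorised* (or *valid*) if it is the pattern of some authorised (or valid) plan. The following observation is due to Cohen et al. (2014).

**Proposition 3.1.** *If two plans have the same pattern and one is eligible, then so is the other.*

*Proof.* Let the plans be $\pi$ and $\sigma$. The map $\pi(s)\mapsto\sigma(s)$ is a bijection between two subsets of $U$, so it extends to a permutation $\phi$ of $U$. Then $\sigma=\phi\circ\pi$, and the constraints are UI. ∎

### 3.2 Adding a Block to an Authorised Pattern

Let $U(\pi)$ be the set of users employed by $\pi$, so that $|U(\pi)|=|\mathcal P(\pi)|$. The other users are *idle* in $\pi$. We write $\pi-D$ for $\pi$ with the steps of $D$ removed, and $\pi+(D\to u)$ for $\pi$ with a non-empty set $D$ of new steps assigned to $u$. If $\pi$ is authorised, $u$ is idle and $D\subseteq A(u)$, then $\pi+(D\to u)$ is authorised and has pattern $\mathcal P(\pi)\cup\{D\}$.

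> **Algorithm 1:** $\mathrm{Insert}(\pi,B)$
>
> *Input:* an authorised plan $\pi$ on $T$ and a non-empty set $B\subseteq S\setminus T$.
>
> 1. Choose any idle user $u$ and any $D\in\mathcal P(\pi)\cup\{B\}$ with $D\subseteq A(u)$. If there is no such pair, return FAIL.
> 2. If $D=B$, return $\pi+(B\to u)$.
> 3. Let $v=\pi(D)$ and $\sigma=\mathrm{Insert}(\pi-D,\,B)$. If $\sigma$ is FAIL, return FAIL.
> 4. Return $\sigma+(D\to v)$ if $v$ is idle in $\sigma$, and $\sigma+(D\to u)$ otherwise.

**Proposition 3.2.** *Let $\mathcal Q=\mathcal P(\pi)\cup\{B\}$. If $\mathrm{Insert}(\pi,B)$ fails, then $\mathcal Q$ is not authorised. Otherwise it returns an authorised plan with pattern $\mathcal Q$ which employs the users of $\pi$ and exactly one more.*

*Proof.* We use induction on $|\mathcal Q|$. An authorised plan with pattern $\mathcal Q$ employs $|U(\pi)|+1$ users, so it gives some block to a user who is idle in $\pi$. Hence line 1 fails only if $\mathcal Q$ is not authorised. A plan returned in line 2 is as required. These two cases cover $|\mathcal Q|=1$.

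If the call in line 3 fails, then $\mathcal Q\setminus\{D\}$ is not authorised, and so neither is $\mathcal Q$. Otherwise $\sigma$ is authorised, has pattern $\mathcal Q\setminus\{D\}$, and employs $U(\pi)\setminus\{v\}$ together with one more user $w$.

- If $w\ne v$, then $v$ is idle in $\sigma$ and receives $D$. The result employs $U(\pi)\cup\{w\}$.
- If $w=v$, then $U(\sigma)=U(\pi)$, so $u$ is idle in $\sigma$ and receives $D$. The result employs $U(\pi)\cup\{u\}$.

Both $A(u)$ and $A(v)$ contain $D$, so in each case the result is authorised and has pattern $\mathcal Q$. ∎

For example, let $\pi(s_i)=u_i$ for $i=1,2,3$, let $B=\{s_4\}$, and let
$$A(u_1)=\{s_1,s_4\},\quad A(u_2)=\{s_1,s_2\},\quad A(u_3)=\{s_3\},\quad A(u_4)=\{s_2,s_3\}.$$
The algorithm may set aside $\{s_3\}$ with $u=u_4$, then $\{s_2\}$ again with $u=u_4$, and then $\{s_1\}$ with $u=u_2$. Now $B$ goes to $u_1$. On the way back, $\{s_1\}$ goes to $u_2$, $\{s_2\}$ goes to $u_4$, and $\{s_3\}$ returns to $u_3$. Two blocks relied on the same idle user, but only one of them needed that user.

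**Proposition 3.3.** *Algorithm 1 can be implemented in $O(k^2+kn)$ time and $O(k)$ space.*

*Proof.* Store the plan as a list of blocks with their users. For line 1, record with each block, including $B$, one idle user authorised for the whole block, if there is any. The blocks are disjoint, so in $O(k)$ time we can test whether a given user is idle and test that user against all the blocks. Thus the records take $O(kn)$ time to set up.

In the recursive call all idle users remain idle, and only $v$ joins them, so the records are updated in $O(k)$ time. The other work in a call also takes $O(k)$ time, and there are at most $k$ calls.

The plan and the records are modified in place. A suspended call holds only $u$, $v$ and $D$, and these sets $D$ are disjoint. ∎

## 4. The Algorithm

We now combine Algorithm 1 with the search tree of PBT.

### 4.1 Backtracking over Patterns

Let $S_i=\{s_1,\dots,s_i\}$. We call Algorithm 2 with the empty plan and $i=0$, and report that the instance is unsatisfiable if the call returns without output.

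> **Algorithm 2:** $\mathrm{Search}(\pi,i)$
>
> *Input:* a valid plan $\pi$ on $S_i$.
>
> 1. If $i=k$, output $\pi$ and halt.
> 2. For each $D\in\mathcal P(\pi)\cup\{\emptyset\}$:
>    - let $\sigma=\mathrm{Insert}(\pi-D,\ D\cup\{s_{i+1}\})$;
>    - if $\sigma$ is not FAIL and passes the constraint check at $s_{i+1}$, call $\mathrm{Search}(\sigma,i+1)$.

### 4.2 Correctness and Worst-Case Analysis

*Proof of Theorem 1.1.* Every pattern on $S_{i+1}$ is obtained in exactly one way by taking a pattern $\mathcal P$ on $S_i$ and adding $s_{i+1}$ to some $D\in\mathcal P\cup\{\emptyset\}$. Hence line 2 tries no pattern twice during the search.

*Correctness.* A plan $\sigma$ obtained in line 2 is authorised by Proposition 3.2. Its restriction to $S_i$ has the pattern of $\pi$, and so is eligible by Proposition 3.1. The check at $s_{i+1}$ covers the remaining constraints. Thus only valid plans are passed to Search.

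Conversely, suppose that a valid complete plan $\pi^*$ exists. If Search is called at depth $i<k$ with the pattern of $\pi^*|_{S_i}$, then, unless it halts first, it tries the pattern of $\pi^*|_{S_{i+1}}$. The insertion succeeds by Proposition 3.2, and the check succeeds by Proposition 3.1. By induction on $i$, the algorithm outputs a plan.

*Time.* A pattern on a non-empty set has at least two extensions, so $\mathcal B_{i+1}\ge2\mathcal B_i$ for $i\ge1$. Therefore at most $\mathcal B_1+\dots+\mathcal B_k\le2\mathcal B_k$ patterns are tried. Each costs $O(k^2+kn+\tau)$ by Proposition 3.3.

*Space.* Keeping one plan per level takes $O(k^2)$ words, which is already the original bound. However, the argument above allows $\pi$ to be replaced between iterations by any valid plan with the same pattern, and $\sigma|_{S_i}$ is such a plan. So all levels can share one plan. We run Insert on a temporary copy, adopt $\sigma$ when we recurse, and delete $s_{i+1}$ from the current plan when the recursive call returns. Each level tries its blocks in the order of their first steps, with $\emptyset$ last, and needs one word to remember its position. The total is $O(k)$ words. ∎

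### 4.3 A Weaker Bound without Reassignment

The theorem is often quoted with $2^{k\log_2k}=k^k$ in place of $\mathcal B_k$. For that form even Algorithm 1 is unnecessary, because we can afford to guess the order in which the blocks occur along the list of users.

**Proposition 4.1.** *Under the assumptions of Theorem 1.1, the following procedure solves the WSP in time $O(k^{k+1}(n+\tau))$, with the same space bound. For each function $f:S\to\{1,\dots,k\}$, let $D_1,\dots,D_b$ be the non-empty sets among $f^{-1}(1),\dots,f^{-1}(k)$, in this order. Put $p_0=0$, and let $p_t$ be the least $p>p_{t-1}$ with $D_t\subseteq A(u_p)$. If all the $p_t$ exist and the plan $D_t\mapsto u_{p_t}$ is eligible, output it and halt.*

*Proof.* Any output is valid. Suppose that a valid complete plan $\pi^*$ employs users $u_{j_1},\dots,u_{j_b}$ with $j_1<\dots<j_b$. Take $f(s)=t$ whenever $\pi^*(s)=u_{j_t}$, and put $j_0=0$. If $p_{t-1}\le j_{t-1}$, then $j_t$ is a candidate for $p_t$, so $p_t$ exists and $p_t\le j_t$. Hence the scan produces a plan with the pattern of $\pi^*$, which is eligible by Proposition 3.1. Each of the $k^k$ functions needs one pass over the users, $k$ constraint checks and $O(k)$ words. ∎

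## 5. Comparison with Earlier Approaches

The shortest earlier argument known to us lists all complete patterns and calls a matching algorithm for each. It is the basic version of PBT, and also appears in Crampton, Gutin and Karapetyan (2015, Theorem 1, with weights) and in Karapetyan and Gutin (2021, Algorithm 1). It gives time $O^*(\mathcal B_k)$, but leaves the assignment of users to a cited algorithm. It also misses the bound of Theorem 1.1: with the Hopcroft–Karp method, Karapetyan et al. (2019) put its cost at $O(kn+k^{2.5})$ per pattern.

The full bound comes from the incremental scheme in Section 4.2 of that paper. Table 1 compares the ingredients of the two proofs.

| Task | Karapetyan et al. (2019) | This paper |
|---|---|---|
| Express authorisation | Reduce to matching in an assignment graph | Work with the plan itself |
| Extend a pattern | Update the graph (two cases), then find and apply an augmenting path | One call to Algorithm 1 |
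| Justify a failure | Berge's (1957) theorem | Pigeonhole principle |
| Make the space independent of $n$ | Keep at most $k$ edges per block | No graph is stored |
| Backtrack | Restore the previous graph | Delete one step from the plan |
| Working space | $O(k^2)$ | $O(k)$ |

*Table 1: Ingredients of the two proofs.*

Patterns are due to Cohen et al. (2014). The search tree, the bound $2\mathcal B_k$ on its size and the reuse of the parent's assignment belong to PBT.

The combinatorial fact behind Proposition 3.2 is classical. That one extra user suffices is an instance of the augmentation property of transversal matroids (Edmonds & Fulkerson, 1965), and the blocks present when line 1 fails violate the condition of Hall (1935). In a successful run, the blocks that change users lie on an augmenting path. The saving is that the induction never has to define such a path, prove that it exists or search for it: every choice in line 1 is safe. We know of no earlier source for this induction, though an argument so elementary may be folklore.

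Setting an object aside and restoring it later goes back at least to Kempe (1879). Keeping two candidates for it resembles the degree-two rule of Karp and Sipser (1981). Karapetyan et al. (2019, Proposition 6.1) also postpone blocks when analysing pseudo-Boolean solvers. They do so for blocks with at least as many authorised users as there are blocks, and search exhaustively over the rest. Finally, the scan in Proposition 4.1 is the usual greedy test for a subsequence.

## 6. Conclusion

For the WSP with UI constraints, the worst-case bounds of Pattern Backtracking follow from counting partitions and one short induction, under the original assumptions on the cost of tests. The induction works because its hypothesis records that a new block brings in just one new user. The same proof reduces the working space of the search to $O(k)$ words.

### 6.1 Future Directions

Our results concern the worst case only. The practical speed of PBT owes much to its branching heuristic and pruning, and we have run no experiments. It would be worth measuring how Algorithm 1 performs in place of the matching routine of an existing PBT solver.

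## References

Berge, C. (1957). Two theorems in graph theory. *Proceedings of the National Academy of Sciences*, 43(9), 842–844.

Cohen, D., Crampton, J., Gagarin, A., Gutin, G., & Jones, M. (2014). Iterative plan construction for the workflow satisfiability problem. *Journal of Artificial Intelligence Research*, 51, 555–577.

Crampton, J., Gutin, G., & Karapetyan, D. (2015). Valued workflow satisfiability problem. In *Proceedings of SACMAT 2015*, pp. 3–13.

Edmonds, J., & Fulkerson, D. R. (1965). Transversals and matroid partition. *Journal of Research of the National Bureau of Standards*, 69B, 147–153.

Gutin, G., & Wahlström, M. (2016). Tight lower bounds for the workflow satisfiability problem based on the strong exponential time hypothesis. *Information Processing Letters*, 116(3), 223–226.

Hall, P. (1935). On representatives of subsets. *Journal of the London Mathematical Society*, 10, 26–30.

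Karapetyan, D., Gagarin, A., & Gutin, G. (2015). Pattern backtracking algorithm for the workflow satisfiability problem with user-independent constraints. In *Frontiers in Algorithmics*, LNCS 9130, pp. 138–149.

Karapetyan, D., & Gutin, G. (2021). Solving the workflow satisfiability problem using general purpose solvers. arXiv:2105.03273.

Karapetyan, D., Parkes, A. J., Gutin, G., & Gagarin, A. (2019). Pattern-based approach to the workflow satisfiability problem with user-independent constraints. *Journal of Artificial Intelligence Research*, 66, 85–122. arXiv:1604.05636.

Karp, R. M., & Sipser, M. (1981). Maximum matchings in sparse random graphs. In *Proceedings of FOCS 1981*, pp. 364–375.

Kempe, A. B. (1879). On the geographical problem of the four colours. *American Journal of Mathematics*, 2(3), 193–200.

Wang, Q., & Li, N. (2010). Satisfiability and resiliency in workflow authorization systems. *ACM Transactions on Information and System Security*, 13(4), 40:1–40:35.
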